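# The Price of Tie-Breaking: Set Cover with a Tight LP Has Approximation Threshold $f-1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Hai (2026) show that a noisy prediction can improve on the Set Cover LP by breaking ties on a degenerate optimal face. Their comparison is with symmetric policies, and on their instances a coin flip breaks the ties optimally. We ask how much of this advantage survives against all polynomial-time algorithms. Call an instance *tight* if its optimal LP face contains an integer point, and let $f$ be the maximum frequency. We prove that the approximation threshold of tight instances is exactly $f-1$. Rounding a generic point of the face attains this ratio. For every $f\ge3$, ratio $f-1-\varepsilon$ is NP-hard, even with unit costs and a given integral dual optimum. The hardness is a perfect-completeness strengthening of the theorem of Dinur, Guruswami, Khot and Regev, and uses no unique-games assumption. The threshold persists when the integrality gap is $1+o(1/\log n)$. With a prediction of flip noise $\eta$, a confidence filter has ratio at most $1+2(f-1)\eta$ on every tight instance. Predictions therefore break ties that no efficient algorithm can break alone, unless $\mathrm{NP}=\mathrm{RP}$.

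## 1 Introduction

### 1.1 Motivation

A verifier that solves the LP relaxation learns a great deal about an instance, so it is not clear what a predictor can add. In their work on certificate-augmented solution pruning (CASP), Li and Hai (2026, Theorem 17) answer that it can choose among the LP optima. They construct Set Cover instances with no integrality gap on which filtering a noisy prediction beats every symmetric LP policy.

As they point out, symmetry is essential to that result. Their ties are between duplicate sets, so a fixed order or a private coin resolves them optimally. Their advantage also holds at noise rate $1/2$, where the prediction carries no information.

This raises a question that can be stated without predictions. *If the optimal LP face is promised to contain an integer point, how good a cover can be found in polynomial time?*

These are the instances on which a predictor is easiest to check, since an optimal cover and a dual solution together prove optimality. If the best prediction-free ratio were close to $1$, the predictor would be dispensable here. If it were $f$, the promise would be worthless.

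### 1.2 Our approach

Threshold rounding at $1/f$ loses the full factor $f$ only on elements whose $f$ sets all have LP value exactly $1/f$. A face containing an integer point also contains a point that avoids this value in every coordinate. Rounding that point gives ratio $f-1$.

Most of the work goes into showing that nothing more is possible. We use long codes of bias exactly $1/(f-1)$. At this bias the coordinates of a long code split into groups of $f-1$, and the intended solution takes one from each group. The groups then form a dual solution of the same value.

This is also the bias at which the classical soundness analysis stops working. We replace its extremal lemma by a covering lemma, proved by combining a junta approximation for one long code with reverse hypercontractivity for the other.

### 1.3 Contributions

1. **The exact threshold.** Tight instances admit a deterministic $(f-1)$-approximation with arbitrary costs (Theorem 1). For every $f\ge3$, every smaller constant ratio is NP-hard (Theorem 2, our main result).
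2. **Stability.** If $\mathrm{OPT}\le(1+\delta)\mathrm{LP}$, a semidefinite rounding has ratio $f-1+O_f(\sqrt{\delta\log n})$ (Theorem 3).
3. **A complexity separation for predictions.** Unless $\mathrm{NP}=\mathrm{RP}$, confidence filtering has a better worst-case ratio on tight instances than every efficient prediction-free algorithm, whenever $\eta<\frac12-\frac1{2(f-1)}$ (Theorem 4). On our hard instances, any fixed noise rate below $1/2$ yields a certified optimum (Theorem 5).

## 2 Related Work

**Algorithms with predictions.** Antoniadis et al. (2024) analyze committing a predicted solution and completing it with an approximation algorithm. Cohen-Addad et al. (2024) use independently corrupted predictions to pass hardness barriers for Max Cut. The LP confidence, the filter and the view of predictions as tie-breakers come from Li and Hai (2026). Theorem 4 combines their filter with the commit-and-complete analysis. The lower bound it is compared against is new.

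**Covering with bounded frequency.** LP rounding gives ratio $f$ (Hochbaum, 1982), and improving on it is Unique-Games-hard (Khot and Regev, 2008). Dinur et al. (2005) proved NP-hardness of $f-1-\varepsilon$ on unrestricted instances. Our reduction uses their multilayered PCP and their cross edges. Their analysis needs a bias strictly separated from the critical one, and it does not give tight instances (Remark 2).

Recent work on the unrestricted problem includes improved multilayered PCPs (Karthik and Minzer, 2026) and NP-hardness of every factor below two for Vertex Cover (OpenAI, 2026). By Theorem 1, no hardness factor above $f-1$ can transfer to tight instances. For $f=2$ the tight case is classically solvable, as in König–Egerváry graphs (Deming, 1979; Sterboul, 1979). We know of no earlier determination of the threshold for any $f\ge3$.

**Techniques.** Choosing an LP solution that avoids the rounding threshold is a device from promise constraint satisfaction (Brakensiek and Guruswami, 2019). Combining the Margulis–Russo formula with Friedgut's theorem in a reduction is due to Dinur and Safra (2005). Placing noise only where a test is already satisfied goes back to Håstad (2001). Saket (2014) and Guruswami and Lee (2018) use reverse hypercontractivity for hypergraph coloring with perfect completeness. The Gaussian perturbation in Theorem 3 follows the idea of Charikar et al. (2009) for almost satisfiable 2-SAT.

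## 3 Tight Instances

We write Set Cover in hypergraph form. The $n$ sets are the *vertices* $V$. Each element is an *edge* $e\in E$, consisting of the sets that contain it, with $1\le|e|\le f$. A *cover* is a vertex set meeting every edge. Costs $c_v$ are positive rationals; vertices of cost zero can be bought in advance and removed with their edges.

With $x(e)=\sum_{v\in e}x_v$, the LP and its dual are

$$
\mathrm{LP}=\min\{c\cdot x:\ x\ge0,\ x(e)\ge1\ \forall e\}
=\max\Big\{\sum_e y_e:\ y\ge0,\ \sum_{e\ni v}y_e\le c_v\ \forall v\Big\}.
$$

Let $\mathcal P\subseteq[0,1]^V$ be the optimal primal face, and let $\mathrm{OPT}$ be the minimum cost of a cover.

**Definition 1 (Tightness).** An instance is *tight* if $\mathrm{OPT}=\mathrm{LP}$, or equivalently if $\mathcal P$ contains a $0/1$ point.

**Definition 2 (Confidence and flip noise; Li and Hai, 2026).** The *confidence* of $v$ is $\sigma_v=\max\{x_v:x\in\mathcal P\}$. Given an arbitrary optimal cover $S^\star$, a prediction $\hat S$ with *flip noise* $\eta$ is obtained by reversing each vertex's membership in $S^\star$ independently with probability $\eta$.

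The following consequence of complementary slackness is standard.

**Lemma 1 (Cost of supported vertices).** If $y$ is dual optimal and $R\subseteq\{v:\sigma_v>0\}$, then
$$c(R)=\sum_e y_e\,|e\cap R|\le f\cdot\mathrm{LP}.$$
On a tight instance, every optimal cover lies in $\{v:\sigma_v=1\}$.

**Remark 1 (The symmetric baseline).** Algorithms whose output is invariant under automorphisms have optimal ratio exactly $f$ on tight instances. The cover $\{v:\sigma_v>0\}$ attains it, and a single edge with $f$ unit-cost vertices forces it.

## 4 The Prediction-Free Threshold

### 4.1 Rounding a generic optimum

**Algorithm 1 (Generic rounding).** Identify $V$ with $\{1,\dots,n\}$.

1. For each $v$, minimize and maximize $x_v$ over $\mathcal P$. If both values equal $1/f$, report "not tight" and stop. Otherwise keep a point $x^{(v)}\in\mathcal P$ with $x^{(v)}_v\ne1/f$.
2. Find $k\in\{1,\dots,n^2\}$ such that
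$$x=\frac{\sum_v k^{v-1}x^{(v)}}{\sum_v k^{v-1}}$$
has no coordinate equal to $1/f$.
3. Return $\{v:x_v>1/f\}$.

**Theorem 1 (Tightness saves one unit).** For every $f\ge2$, Algorithm 1 runs in polynomial time. It either correctly reports that the instance is not tight, or returns a cover of cost at most $(f-1)\,\mathrm{LP}$.

### 4.2 A matching lower bound

From now on $q=f-1$.

**Definition 3 (Grouped instance).** A unit-cost instance is *grouped* if it comes with a partition of $V$ into *groups* of size $q$ such that each group is an edge, and every other edge has $f$ vertices from $f$ distinct groups.

In a grouped instance the constant vector $1/q$ is feasible, and the groups are $n/q$ disjoint edges. Hence $\mathrm{LP}=n/q$, and the groups form an integral dual optimum.

The vector stays optimal if we move all the mass of one group to any one of its members. Thus $\sigma_v=1$ for every $v$, and the confidences reveal nothing about which member to take.

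**Theorem 2 (Hardness of tie-breaking).** For every $f\ge3$ and $\varepsilon\in(0,\frac12)$, it is NP-hard to distinguish grouped instances with
$$\mathrm{OPT}=\mathrm{LP}=\frac n{f-1}$$
from grouped instances with $\mathrm{OPT}>(1-\varepsilon)n$.

So even when one vertex per group suffices, it is NP-hard to find a cover that omits an $\varepsilon$ fraction of the vertices.

**Corollary 1 (Exact threshold).** Let $f\ge3$ and $\varepsilon\in(0,1)$. On tight instances, no deterministic polynomial-time algorithm has ratio $f-1-\varepsilon$ unless $\mathrm P=\mathrm{NP}$. No randomized one has this ratio in expectation unless $\mathrm{NP}=\mathrm{RP}$. Both statements hold already for the tight instances produced by the reduction of Theorem 2 with parameter $\varepsilon/(2q)$.

### 4.3 Covering at the critical bias

We now state the combinatorial core of Theorem 2. Let $\mu_p$ be the distribution on subsets of a finite set that includes each point independently with probability $p$. A family is *down-closed* if it contains every subset of each of its members.

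Given a map $\pi:L\to M$, the reduction has an edge for each solution of

$$A_1\cup\dots\cup A_q\cup\pi^{-1}(B)=L,\qquad A_1,\dots,A_q\subseteq L,\quad B\subseteq M. \tag{1}$$

We must extract consistent labels from two large families that contain no solution. The first lemma says that $B$ can be chosen almost freely outside a bounded set of coordinates.

**Lemma 2 (Removing a bounded set).** For $p\in(0,\frac12]$ and $\gamma,\xi\in(0,1)$ there is $t=t(p,\gamma,\xi)$ with the following property. For every down-closed $\mathcal G\subseteq2^M$ with $\mu_p(\mathcal G)\ge\gamma$, there is $J\subseteq M$ with $|J|\le t$ and
$$\Pr_{B\sim\mu_{p/2}}[B\setminus J\in\mathcal G]\ge1-\xi.$$

The second says that a random $B$ leaves enough room to complete (1). Its bound does not depend on $L$, $M$ or $\pi$.

**Lemma 3 (Covering with free blocks).** Let $\pi:L\to M$, let $r,\beta\in(0,1)$, and let $\mathcal F_1,\dots,\mathcal F_q\subseteq2^L$ satisfy $\mu_{1/q}(\mathcal F_a)\ge\beta$. With probability at least $\beta^{q^2/r}$ over $B\sim\mu_r$, there are sets $A_a\in\mathcal F_a$ satisfying (1).

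**Lemma 4 (Cover or decode).** For $q\ge2$ and $\gamma\in(0,1)$ there is $t=t(q,\gamma)\ge1$ with the following property. To every down-closed $\mathcal F\subseteq2^L$ with $L\neq\varnothing$ and $\mu_{1/q}(\mathcal F)\ge\gamma$, one can assign

- a probability distribution $\lambda_{\mathcal F}$ on $L$, and
- a set $J_{\mathcal F}\subseteq L$ of size at most $t$.

For any two such families $\mathcal F\subseteq2^L$ and $\mathcal G\subseteq2^M$ and any $\pi:L\to M$, either (1) has a solution with $A_1,\dots,A_q\in\mathcal F$ and $B\in\mathcal G$, or

$$\lambda_{\mathcal F}\big(\pi^{-1}(J_{\mathcal G})\big)\ge\frac{\gamma^2}{4q}. \tag{2}$$

**Remark 2 (Why the classical argument stops).** In our notation, Dinur et al. (2005) use a bias $p>1/q$. A family of constant $\mu_p$-measure then has $q$ members whose union misses only boundedly many labels, and they decode to those labels.

This fails at $p=1/q$. The family $\{A:|A|\le|L|/q-\sqrt{|L|}\}$ has constant measure for large $|L|$, but any $q$ of its members miss at least $q\sqrt{|L|}$ labels. Lemma 4 lets $B$ absorb an unbounded remainder.

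### 4.4 Nearly tight instances

Algorithm 1 relies on exact tightness, since a tiny change in the costs can collapse $\mathcal P$ to a point. The threshold itself is more stable.

**Theorem 3 (Stability).** Let $f\ge2$ and $N=|V|+|E|$. There is a randomized algorithm, running in expected polynomial time, that is given $\delta>0$ and an instance with $\mathrm{OPT}\le(1+\delta)\mathrm{LP}$, and returns a cover of expected cost at most
$$\Big(f-1+O\big(f^{3/2}\sqrt{\delta\log N}\big)\Big)\,\mathrm{LP}.$$

For fixed $f$ we have $\log N=O(\log n)$, so the threshold remains $f-1$ whenever $\delta=o(1/\log n)$.

**Remark 3 (A constant gap restores $f$).** For every $\xi>0$, it is Unique-Games-hard to distinguish $\mathrm{OPT}\le(1/f+\xi)c(V)$ from $\mathrm{OPT}\ge(1-\xi)c(V)$ (Khot and Regev, 2008). An instance with $\mathrm{LP}<(1-\xi)c(V)/f$ cannot be of the second kind, so it is easy to classify. The remaining instances of the first kind have integrality gap at most $(1+f\xi)/(1-\xi)$. Hence ratio $f-\varepsilon$ is Unique-Games-hard for every fixed $\delta>0$.

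### 4.5 Facility Location

Li and Hai (2026, Theorem 11) certify optimality in Facility Location when the LP solver returns integral opening variables. Such an LP optimum exists exactly when $\mathrm{OPT}=\mathrm{LP}$. Our results determine what its mere existence is worth in the non-metric problem.

**Corollary 2 (Tight Facility Location).** Consider uncapacitated Facility Location with nonnegative costs, in which each client has at most $f\ge3$ admissible facilities. On instances whose standard LP is tight, ratio $f-1$ is achievable in polynomial time, and every smaller constant ratio is NP-hard.

## 5 Predictions Beyond the Threshold

### 5.1 Every tight instance

We use the confidence filter at threshold $1$. It commits $\{v\in\hat S:\sigma_v=1\}$ and then covers the remaining edges. Li and Hai complete greedily; we complete with an $f$-approximation.

**Theorem 4 (Worst-case filtering).** On every tight instance, under flip noise $\eta$, the filter has expected cost at most
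$$\big(1+2(f-1)\eta\big)\,\mathrm{OPT}.$$
For $f\ge3$ and $\eta<\frac12-\frac1{2(f-1)}$, no randomized polynomial-time algorithm without a prediction has this guarantee unless $\mathrm{NP}=\mathrm{RP}$.

Returning the cheaper of this cover and the output of Algorithm 1 keeps the guarantee. It also gives ratio $f-1$ under arbitrarily wrong predictions, which is optimal by Corollary 1.

### 5.2 Every informative noise rate

The reduction of Theorem 2 makes many copies of each vertex, so a weak signal can be amplified by voting.

**Theorem 5 (Exact recovery on the hard instances).** There is a polynomial-time decoder with the following guarantee. Take any tight instance produced by the reduction of Theorem 2, any optimal cover $S^\star$, and a prediction with flip noise $\eta<1/2$. With probability at least
$$1-2n\exp\!\big(-(1-2\eta)^2\sqrt n/(8q^2)\big),$$
the decoder returns an optimal cover and a dual solution certifying it.

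On these instances a prediction thus lowers the achievable ratio from nearly $f-1$ to $1$. The restriction $\eta<1/2$ cannot be relaxed to include $1/2$, because an algorithm can generate that prediction itself.

### 5.3 Discussion and limitations

Theorem 4 covers all tight instances but stops short of noise $1/2$. Theorem 5 covers all noise rates below $1/2$ but relies on the repetition in one family. We do not know whether every $\eta<1/2$ allows a ratio below $f-1$ on all tight instances.

The optimal covers in our reduction meet some edges more than once, and excluding this can make the problem easier. Suppose that all edges have size $f$, that costs equal degrees, and that some cover meets each edge exactly once. Then $y\equiv1$ is dual optimal, so the point $x$ of Algorithm 1 has $x(e)=1$ on every edge. Both $\{v:x_v>1/f\}$ and its complement are covers, and the cheaper one has ratio at most $f/2$. We leave open whether this is optimal.

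## 6 Conclusion

On instances with no integrality gap, symmetric algorithms have optimal ratio $f$, and general polynomial-time algorithms have optimal ratio $f-1$. Breaking ties by an order, by coins or by any other efficient computation is therefore worth exactly one unit of the ratio, unless $\mathrm{NP}=\mathrm{RP}$. The remaining gap from $f-1$ to $1$ requires information about a solution. A filtered prediction closes it as its noise tends to zero.

## References

- A. Antoniadis, M. Eliáš, A. Polak and M. Venzin. Approximation algorithms for combinatorial optimization with predictions. arXiv:2411.16600, 2024.
- J. Brakensiek and V. Guruswami. An algorithmic blend of LPs and ring equations for promise CSPs. *SODA*, 2019.
- M. Charikar, K. Makarychev and Y. Makarychev. Near-optimal algorithms for maximum constraint satisfaction problems. *ACM Trans. Algorithms*, 2009.
- V. Cohen-Addad, T. d'Orsi, A. Gupta, E. Lee and D. Panigrahi. Learning-augmented approximation algorithms for maximum cut and related problems. *NeurIPS*, 2024.
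- R. Deming. Independence numbers of graphs: an extension of the Koenig–Egervary theorem. *Discrete Math.*, 1979.
- I. Dinur, V. Guruswami, S. Khot and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.*, 2005. arXiv:cs/0304026.
- I. Dinur and S. Safra. On the hardness of approximating minimum vertex cover. *Ann. of Math.*, 2005.
- E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 1998.
- V. Guruswami and E. Lee. Strong inapproximability results on balanced rainbow-colorable hypergraphs. *Combinatorica*, 2018.
- J. Håstad. Some optimal inapproximability results. *J. ACM*, 2001.
- D. Hochbaum. Approximation algorithms for the set covering and vertex cover problems. *SIAM J. Comput.*, 1982.
- Karthik C. S. and D. Minzer. Improved multilayered PCPs and hypergraph vertex cover. arXiv:2609.06775, 2026.
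- S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *J. Comput. Syst. Sci.*, 2008.
- H. Li and M. Hai. CASP: Learning-augmented offline approximation with verifiable certificates and bounded-loss PAC guarantees. arXiv:2607.14545, 2026.
- E. Mossel, K. Oleszkiewicz and A. Sen. On reverse hypercontractivity. *Geom. Funct. Anal.*, 2013. arXiv:1108.1210.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- OpenAI. The factor-two hardness threshold for vertex cover. Preprint, github.com/openai/math, 2026.
- R. Saket. Hardness of finding independent sets in 2-colorable hypergraphs and of satisfiable CSPs. *CCC*, 2014.
- F. Sterboul. A characterization of the graphs in which the transversal number equals the matching number. *J. Combin. Theory Ser. B*, 1979.

## Appendix A: Proofs

We first state the three published results used in the hardness proof. The proofs then follow the order of the main text.

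### A.1 Cited results

An *$\ell$-layered PCP* has variable sets $X_1,\dots,X_\ell$ and label sets $L_1,\dots,L_\ell$. For each $i<j$ it has a nonempty set $\Phi_{ij}$ of constraints. A constraint joins some $u\in X_i$ to some $w\in X_j$ through a map $\pi:L_i\to L_j$. A labeling $\phi$ satisfies it if $\pi(\phi(u))=\phi(w)$.

The PCP is *weakly dense* if the following holds for every $\gamma>0$. Choose any $\lceil2/\gamma\rceil$ layers and, in each, a subset of density at least $\gamma$. Then for two of these layers $i<j$, at least a $\gamma^2/4$ fraction of $\Phi_{ij}$ joins the chosen subsets.

**Fact 1** (Dinur et al., 2005; Theorem 3.3 of the arXiv version). For all $\ell\ge2$ and $\zeta>0$, it is NP-hard to distinguish the following cases for weakly dense $\ell$-layered PCPs whose label sets have size bounded in terms of $\ell$ and $\zeta$.

- Some labeling satisfies all constraints.
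- For all $i<j$, no labeling satisfies more than a $\zeta$ fraction of $\Phi_{ij}$.

For $\mathcal G\subseteq2^M$, define
$$\mathrm{Inf}_r(\mathcal G)=\sum_{j\in M}\Pr_{B\sim\mu_r}\big[\text{exactly one of }B\cup\{j\},\ B\setminus\{j\}\text{ is in }\mathcal G\big].$$
For down-closed $\mathcal G$, the Margulis–Russo formula says that $\frac{d}{dr}\mu_r(\mathcal G)=-\mathrm{Inf}_r(\mathcal G)$.

**Fact 2** (Friedgut, 1998; see O'Donnell, 2014, Section 10.3). For all $r_0,K,\zeta>0$ there is $t$ with the following property. If $r\in[r_0,\frac12]$ and $\mathrm{Inf}_r(\mathcal G)\le K$, then $\mu_r(\mathcal G\triangle\mathcal J)\le\zeta$ for some family $\mathcal J$ whose membership depends on at most $t$ coordinates.

**Fact 3** (Mossel et al., 2013; Corollary 1.11 of the arXiv version, with exponents $0$ and $s$). On any finite product probability space, let $T$ be the averaging operator that resamples each coordinate independently with probability $s\in(0,1)$. Then every positive function $g$ satisfies
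$$\exp(\mathbb E\log Tg)\ge(\mathbb E g^s)^{1/s}.$$
By continuity, this also holds for nonnegative $g\not\equiv0$.

### A.2 Proof of Lemma 1

If $\sigma_v>0$, some primal optimum has $x_v>0$. Complementary slackness then gives $c_v=\sum_{e\ni v}y_e$. Summing over $R$ gives the identity, and $|e|\le f$ gives the inequality.

On a tight instance the indicator of any optimal cover lies in $\mathcal P$, so its vertices have confidence $1$. ∎

### A.3 Proof of Theorem 1

If some coordinate equals $1/f$ throughout $\mathcal P$, then $\mathcal P$ has no $0/1$ point, and the report is correct.

Otherwise, for each vertex $w$ consider the polynomial $\sum_v k^{v-1}(x^{(v)}_w-1/f)$ in $k$. It has degree at most $n-1$, and its coefficient at $v=w$ is nonzero. These $n$ polynomials have at most $n(n-1)$ roots in total, so step 2 succeeds. All numbers have polynomial length, and $x\in\mathcal P$ by convexity.

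Let $R$ be the output. Every edge has a vertex with $x_v\ge1/f$, and hence with $x_v>1/f$. So $R$ is a cover.

Let $y$ be dual optimal. If $y_e>0$ then $x(e)=1$, which forces $|e\cap R|\le f-1$. Lemma 1 gives $c(R)\le(f-1)\sum_e y_e=(f-1)\mathrm{LP}$. ∎

### A.4 Proof of Theorem 2

*Parameters.* Put $\gamma=\varepsilon/4$ and $\ell=\lceil2/\gamma^2\rceil$. Take $t=t(q,\gamma)$ from Lemma 4, and take a PCP from Fact 1 with $\zeta<\gamma^4/(16qt)$. This choice is not circular, because $t$ does not depend on the label sets. Define

$$P=\prod_{i=1}^{\ell}|X_i|\,q^{|L_i|},\qquad m=\max\{\lceil q/\gamma\rceil,\ 2q^2,\ q\ell P\},\qquad m_i=\frac{mP}{|X_i|\,q^{|L_i|}}\ge m.$$

*The instance.* For each $u\in X_i$, create the vertices
$$(u,z,k,a),\qquad z\in[q]^{L_i},\quad k\in[m_i],\quad a\in[q].$$
The *trace* of such a vertex is $z^{-1}(a)\subseteq L_i$. The $q$ vertices sharing $(u,z,k)$ form a *group*. The $m_i$ vertices sharing $(u,z,a)$ form a *class*; they have the same trace and lie in distinct groups.

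There are two kinds of edges.

- Every group is an edge.
- For each constraint $\pi$ from $u$ to $w$, take $q$ vertices of $u$ from distinct groups, with traces $A_1,\dots,A_q$, and one vertex of $w$, with trace $B$. They form a *cross edge* whenever (1) holds.

The instance is grouped and has polynomial size. Each layer contributes $qmP$ vertices, so $n=q\ell mP\le m^2$. The trace of a uniformly random vertex of $u$ has distribution $\mu_{1/q}$.

*Completeness.* Let $\phi$ satisfy all constraints. Select $(u,z,k,a)$ when $z(\phi(u))=a$, that is, when its trace contains $\phi(u)$. This selects exactly one vertex in each group.

In a cross edge, (1) gives either $\phi(u)\in A_a$ for some $a$, or $\phi(w)=\pi(\phi(u))\in B$. So the selected vertices form a cover, and $\mathrm{OPT}=\mathrm{LP}=n/q$.

*Soundness.* Suppose $C$ is a cover with $|C|\le(1-\varepsilon)n$. For $u\in X_i$, let $\mathcal F_u$ consist of those $A\subseteq L_i$ for which at least $q$ distinct groups of $u$ contain a vertex outside $C$ whose trace includes $A$. This family is down-closed.

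A class whose trace is not in $\mathcal F_u$ has fewer than $q$ vertices outside $C$. Hence the fraction of the vertices of $u$ lying outside $C$ is at most
$$\mu_{1/q}(\mathcal F_u)+q/m_i\le\mu_{1/q}(\mathcal F_u)+\gamma.$$
Averaging over a uniform layer and a uniform variable in it gives $\mathbb E\,\mu_{1/q}(\mathcal F_u)\ge3\gamma$.

Call $u$ *heavy* if $\mu_{1/q}(\mathcal F_u)\ge\gamma$. The heavy fraction of a layer averages at least $2\gamma$. So it is at least $\gamma$ in at least $\gamma\ell\ge2/\gamma$ layers. By weak density, there are $i<j$ such that at least a $\gamma^2/4$ fraction of $\Phi_{ij}$ joins heavy variables.

Consider such a constraint $\pi$ from $u$ to $w$. Suppose (1) had a solution with $A_a\in\mathcal F_u$ and $B\in\mathcal F_w$. Each $A_a$ is contained in traces of vertices outside $C$ from $q$ different groups. We could therefore choose representatives of $A_1,\dots,A_q$ greedily from distinct groups, together with a representative of $B$. Enlarging sets preserves (1), so these vertices would form a cross edge disjoint from $C$. Thus no solution exists, and Lemma 4 gives (2) for $\mathcal F_u$ and $\mathcal F_w$. In particular $J_{\mathcal F_w}\ne\varnothing$.

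Label each heavy $u\in X_i$ according to $\lambda_{\mathcal F_u}$. Independently, label each heavy $w\in X_j$ uniformly from $J_{\mathcal F_w}$ when that set is nonempty. Label all other variables arbitrarily.

By (2), each constraint of $\Phi_{ij}$ between heavy variables is satisfied with probability at least $\gamma^2/(4qt)$. Some labeling therefore satisfies at least a $\gamma^4/(16qt)>\zeta$ fraction of $\Phi_{ij}$. Hence in the second case of Fact 1, $\mathrm{OPT}>(1-\varepsilon)n$. ∎

### A.5 Proof of Corollary 1

Apply Theorem 2 with parameter $\varepsilon/(2q)$. Run the supposed algorithm within its time bound, and accept if it returns a cover of size at most $(q-\varepsilon/2)n/q$. No such cover exists in the second case of Theorem 2.

In the first case, a deterministic algorithm always leads to acceptance. By Markov's inequality, a randomized one does so with probability at least $1-(q-\varepsilon)/(q-\varepsilon/2)$. This is a positive constant, and repetition amplifies it. ∎

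### A.6 Proof of Lemma 2

By the mean value theorem and the Margulis–Russo formula, some $r\in[p/2,p]$ has $\mathrm{Inf}_r(\mathcal G)\le2/p$. Since $\mathcal G$ is down-closed, $\mu_r(\mathcal G)\ge\gamma$.

Apply Fact 2 with $r_0=p/2$, $K=2/p$ and $\zeta=\gamma\xi/2$. It gives a family $\mathcal J$ depending only on a set $J$ of at most $t(p,\gamma,\xi)$ coordinates. We have $\mu_r(\mathcal J)\ge\gamma/2$, so
$$\Pr_{B\sim\mu_r}[B\notin\mathcal G\mid B\in\mathcal J]\le\xi.$$

If $B\in\mathcal G$ then $B\setminus J\in\mathcal G$. Moreover, $B\setminus J$ is independent of the event $B\in\mathcal J$. Therefore $\Pr_{B\sim\mu_r}[B\setminus J\notin\mathcal G]\le\xi$. This event is increasing in $B$, so the bound remains true when $r$ is lowered to $p/2$. ∎

### A.7 Proof of Lemma 3

View the uniform space $[q]^L$ as a product over $j\in M$ of the spaces $[q]^{\pi^{-1}(j)}$. Thus each *block* $\pi^{-1}(j)$ is a single coordinate. Let $s=r/q$, and let $T$ be the operator of Fact 3. Define
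$$g_a(z)=\mathbf 1[z^{-1}(a)\in\mathcal F_a],$$
so that $\mathbb E g_a\ge\beta$.

Draw a uniform $z\in[q]^L$ and independent sets $B_1,\dots,B_q\sim\mu_s$ in $M$. Obtain $z^a$ from $z$ by resampling the blocks indexed by $B_a$, independently for each $a$. Jensen's inequality and Fact 3 give

$$\Pr[g_a(z^a)=1\text{ for all }a]=\mathbb E_z\prod_a Tg_a(z)\ \ge\ \prod_a\exp(\mathbb E\log Tg_a)\ \ge\ \beta^{q/s}=\beta^{q^2/r}.$$

On this event, put $A_a=(z^a)^{-1}(a)\in\mathcal F_a$ and $B=\bigcup_aB_a$. A label $i\notin\pi^{-1}(B)$ was never resampled, so it lies in $A_{z(i)}$. Thus (1) holds.

The set $B$ has distribution $\mu_{r'}$, where $r'=1-(1-s)^q\le r$. Solvability of (1) is an increasing property of $B$, so the bound also holds under $\mu_r$. ∎

### A.8 Proof of Lemma 4

*The set.* Put $\xi=\frac12(\gamma/2)^{2q^3}$. Let $J_{\mathcal F}$ and $t$ be given by Lemma 2 with parameters $1/q$, $\gamma$ and $\xi$.

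*The distribution.* Order $L$, and expand $\mathbf 1_{\mathcal F}=\sum_{S\subseteq L}\hat g(S)\chi_S$ in the orthonormal product basis of $\mu_{1/q}$. Give label $i$ the mass
$$\sum_{S\ne\varnothing:\ \min S=i}\hat g(S)^2.$$
By Parseval's identity the total mass is at most $1$. Distribute the remainder arbitrarily to obtain $\lambda_{\mathcal F}$. For every $K\subseteq L$ and $A\sim\mu_{1/q}$,

$$\mathrm{Var}\big(\mathbb E[\mathbf 1_{\mathcal F}(A)\mid A\cap K]\big)=\sum_{\varnothing\ne S\subseteq K}\hat g(S)^2\le\lambda_{\mathcal F}(K). \tag{3}$$

Now fix $\mathcal F$, $\mathcal G$ and $\pi$. Write $J=J_{\mathcal G}$ and $K=\pi^{-1}(J)$, and suppose that (2) fails. We construct a solution of (1).

*Covering $K$.* For $D\subseteq K$, let
$$\mathcal F^D=\{A'\subseteq L\setminus K:\ D\cup A'\in\mathcal F\},$$
and let $h(D)$ be its $\mu_{1/q}$-measure on $L\setminus K$. For $D\sim\mu_{1/q}$ we have $\mathbb E h\ge\gamma$, and (3) gives $\mathrm{Var}\,h<\gamma^2/(4q)$. By Chebyshev's inequality,
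$$\Pr[h(D)<\gamma/2]<1/q.$$

Assign each point of $K$ independently and uniformly to one of $q$ parts $D_1,\dots,D_q$. Each part has distribution $\mu_{1/q}$. By the union bound, some such partition has $h(D_a)\ge\gamma/2$ for all $a$. Fix it.

*Covering the rest.* Apply Lemma 3 to the restriction $\pi:L\setminus K\to M\setminus J$ and the families $\mathcal F^{D_a}$, with $\beta=\gamma/2$ and $r=1/(2q)$. For a $\mu_r$-random $B\subseteq M\setminus J$, with probability at least $2\xi$ there are sets $A'_a\in\mathcal F^{D_a}$ with
$$A'_1\cup\dots\cup A'_q\cup\pi^{-1}(B)=L\setminus K.$$

By the choice of $J$, the same random set $B$ lies in $\mathcal G$ with probability at least $1-\xi$. So some $B$ has both properties. Together with the sets $A_a=D_a\cup A'_a\in\mathcal F$, it satisfies (1). ∎

### A.9 Proof of Theorem 3

*The relaxation.* Introduce a unit vector $\mathbf b_0$ and vectors $\mathbf b_v$ for $v\in V$. Write $x_v=\langle\mathbf b_v,\mathbf b_0\rangle$ and $s_e=x(e)-1$. Minimize $c\cdot x$ subject to

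$$\|\mathbf b_v\|^2=x_v\quad(v\in V),\qquad\Big\|\sum_{v\in e}\mathbf b_v-\mathbf b_0\Big\|^2\le f s_e\quad(e\in E).$$

Every cover gives a feasible solution, because $(k-1)^2\le f(k-1)$ for $1\le k\le f$. The constraints imply $0\le x_v\le1$ and $s_e\ge0$.

Substitute $\mathbf b_v=\mathbf b_0$ for each singleton edge $\{v\}$ and drop its constraint. The program is then strictly feasible, as one sees by mixing the cover $V$ with the covers $V\setminus\{v\}$ for the other vertices $v$. So a feasible solution of value at most $(1+2\delta)\mathrm{LP}$ can be computed in polynomial time. Rename $2\delta$ as $\delta$.

If $\sqrt\delta>1/(4f)$, the ordinary $f$-approximation already meets the claimed bound. Assume therefore that $\sqrt\delta\le1/(4f)$.

Let $y$ be an optimal dual LP solution, and put $\bar c_v=c_v-\sum_{e\ni v}y_e\ge0$. Then

$$\sum_e y_es_e+\sum_v\bar c_vx_v=c\cdot x-\mathrm{LP}\le\delta\,\mathrm{LP}. \tag{4}$$

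*Rounding.* Let $\Lambda=\sqrt{2\ln(4N)}$, and draw a standard Gaussian vector $\mathbf g$ orthogonal to $\mathbf b_0$. Define

$$Z_v=x_v+\frac{\sqrt\delta}{\Lambda}\langle\mathbf g,\mathbf b_v\rangle,\qquad\theta=\frac1f-\frac\delta4>0,\qquad R=\{v:Z_v\ge\theta\}.$$

The variance of $Z_v$ is $\delta x_v(1-x_v)/\Lambda^2$. The variance of $Z(e)=\sum_{v\in e}Z_v$ is at most $\delta fs_e/\Lambda^2$.

Let $\mathcal E$ be the event that $|Z_v-x_v|\le\sqrt\delta$ for all $v$ and $|Z(e)-x(e)|\le\sqrt{\delta fs_e}$ for all $e$. Gaussian tail bounds give
$$\Pr[\mathcal E]\ge1-2Ne^{-\Lambda^2/2}=\tfrac12.$$
The algorithm redraws $\mathbf g$ until $\mathcal E$ holds, and returns $R$.

Since $\sqrt{\delta fs_e}\le s_e+f\delta/4$, on $\mathcal E$ we have

$$f\theta\le Z(e)\le f\theta+2s_e+f\delta/2. \tag{5}$$

The lower bound shows that $R$ is a cover.

*Cost.* On $\mathcal E$, every $v\in R$ has $x_v\ge\theta-\sqrt\delta\ge1/(2f)$. By (4), $\sum_{v\in R}\bar c_v\le2f\delta\,\mathrm{LP}$. Hence

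$$c(R)\le(f-1+2f\delta)\,\mathrm{LP}+\sum_e y_e\,\mathbf 1[\,|e\cap R|=f\,]. \tag{6}$$

We claim that every edge satisfies

$$\Pr[\mathcal E\text{ and }|e\cap R|=f]\le(4s_e+f\delta)\,\Lambda\sqrt{f/\delta}. \tag{7}$$

The right side exceeds $1$ if $s_e>1/2$. The left side is zero if $|e|<f$, or if some $v\in e$ has $x_v<1/(2f)$.

In the remaining case, a vertex $v\in e$ minimizing $x_v$ has $1/(2f)\le x_v\le3/(2f)\le3/4$. Thus $Z_v$ has variance at least $\delta/(8f\Lambda^2)$, and its density is at most $2\Lambda\sqrt{f/\delta}$. If all $f$ vertices of $e$ lie in $R$, then (5) confines $Z_v$ to the interval $[\theta,\ \theta+2s_e+f\delta/2]$. This proves (7).

Conditioning on $\mathcal E$ at most doubles the probability in (7). Combining (4), (6) and (7) gives
$$\mathbb E[c(R)\mid\mathcal E]\le\big(f-1+2f\delta+2(4+f)\Lambda\sqrt{f\delta}\big)\,\mathrm{LP},$$
which is the claimed bound. ∎

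### A.10 Proof of Corollary 2

Set Cover is the special case with zero connection costs, which gives the hardness.

For the algorithm we use the standard covering form of Facility Location. Each facility becomes a vertex with its opening cost. Suppose a client has admissible facilities $i_1,\dots,i_k$ at costs $d_1\le\dots\le d_k$. Add the edge $\{i_1,\dots,i_k\}$. For each $h<k$, add an edge consisting of $i_1,\dots,i_h$ and a new vertex of cost $d_{h+1}-d_h$. All edges have size at most $f$.

For any feasible opening vector $x$, the cheapest fractional assignment of this client costs
$$d_1+\sum_{h<k}(d_{h+1}-d_h)\max\{0,\ 1-x_{i_1}-\dots-x_{i_h}\}.$$
So the LP value and the optimum of the Facility Location instance both exceed those of the covering instance by the same nonnegative constant, the sum of the clients' $d_1$. The covering instance is therefore tight. Theorem 1 applies, and adding the constant does not increase the ratio. ∎

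### A.11 Proof of Theorem 4

Let $W=\{v:\sigma_v=1\}$. By Lemma 1, $S^\star\subseteq W$ and $c(W\setminus S^\star)\le(f-1)\mathrm{OPT}$. The committed set therefore has expected cost at most
$$(1-\eta)\,\mathrm{OPT}+\eta(f-1)\,\mathrm{OPT}.$$

The remaining edges are covered by $S^\star\setminus\hat S$, whose expected cost is $\eta\,\mathrm{OPT}$. So the completion costs at most $f\eta\,\mathrm{OPT}$ in expectation. The total is at most $(1+2(f-1)\eta)\mathrm{OPT}$.

For $\eta<\frac12-\frac1{2(f-1)}$ this factor is below $f-1$, and Corollary 1 applies. ∎

### A.12 Proof of Theorem 5

We use the notation of Section A.4. For each pair $(u,z)$, the decoder chooses the class $(u,z,a)$ with the most vertices in $\hat S$. It outputs the union $R$ of the chosen classes, together with the dual solution that puts weight $1$ on every group. The set $R$ has one vertex in each group, so it is a certified optimum provided that it meets every cross edge.

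Fix $u\in X_i$ and $z$. Let $n_a$ be the number of vertices of $S^\star$ in class $(u,z,a)$. By tightness, $S^\star$ has exactly one vertex in each group, so $\sum_a n_a=m_i$. The number of predicted vertices in the class has mean $\eta m_i+(1-2\eta)n_a$.

We have $m_i\ge m\ge\sqrt n$. By Hoeffding's inequality and a union bound, with the stated probability every class count differs from its mean by less than $(1-2\eta)m_i/(4q)$. On this event the chosen class satisfies

$$n_a\ge\max_{a'}n_{a'}-\frac{m_i}{2q}\ge\frac{m_i}{2q}\ge q.$$

Consequently, every class that is not chosen has at least $q$ vertices outside $S^\star$.

Suppose some cross edge misses $R$. Replace each of its vertices by a vertex of the same class outside $S^\star$. Each has at least $q$ candidates in distinct groups, so the $q$ replacements belonging to the same variable can be taken from distinct groups. The traces are unchanged. The result is a cross edge that misses $S^\star$, a contradiction. ∎
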